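\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{obs}[theorem]{Observation}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\MEC}{MEC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{Short Proofs of Lower Bounds on the Size of\\ Markov Equivalence Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional independence information determines a causal graph only up to Markov equivalence. Jahn, Eberhardt and Schulman proved that a sparse random directed acyclic graph with edge parameter $p$ has, with high probability, an equivalence class of size $2^{\Omega(p^{-1}/\log^2(p^{-1}))}$. In this paper, we prove their theorem by two short counting arguments, one that deletes edges and one that adds them. The proof needs no decomposition of the graph into layers, and it gives the stronger bound $2^{\Omega(1/p)}$ in a wider range of $p$. We also give one-paragraph proofs of their bounds for uniformly random acyclic directed mixed graphs and directed cyclic graphs, again in stronger form.
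\end{abstract}

\section{Introduction}

A causal graph makes testable predictions in the form of conditional independence relations \citep{Pearl}. Graphs that predict the same relations are called \emph{Markov-equivalent}, and no independence test can tell them apart. The size of a Markov equivalence class therefore counts the explanations that remain after all such tests have been run. For directed acyclic graphs (DAGs), equivalence is easy to check \citep{VP}, but it is less clear how large the class of a typical graph is.

The answer depends on the random model. \citet{SS} showed that the expected class size of a uniformly random DAG is bounded. \citet{Katz} studied Erd\H{o}s--R\'enyi graphs oriented by a random vertex order, and \citet{ES} recently treated preferential attachment graphs. \citet{JES} showed that classes become very large for sparse random digraphs conditioned on acyclicity, as well as for uniformly random acyclic directed mixed graphs (ADMGs) and directed cyclic graphs (DCGs). To our knowledge, theirs are the only earlier proofs of these results. Their argument for DAGs splits the graph into layers by repeatedly removing its sources. From an exact formula for the joint law of the layer sizes, they derive upper and lower tail bounds for the first layer and a lower tail bound for the second. Two further concentration steps then produce many reversible edges between these layers.

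In this paper, we find the same kind of edges by a much shorter route. The only property of the distribution that we use is that every additional edge multiplies the probability of a DAG by the same factor. Deleting edges at the start of a topological order shows that a DAG is unlikely to have few sources. Adding a matching between sources shows that a DAG with many sources is unlikely to have few disjoint reversible edges. For ADMGs and DCGs, it suffices to count graphs that impose no independence constraints at all.

\subsection{Our Results}

Let $D(n,p)$ be the law of a random directed graph on $[n]=\{1,\dots,n\}$ in which the $n(n-1)$ possible edges appear independently with probability $p$, conditioned on being acyclic. Write $\MEC(G)$ for the Markov equivalence class of $G$. Theorem~1 of \citet{JES} states that for $6/n\le p= o(1/\log n)$ and $G\sim D(n,p)$, the bound $|\MEC(G)|\ge 2^{\Omega(p^{-1}/\log^2(p^{-1}))}$ holds with probability $1-o(1)$, and hence in expectation. Our main result contains this statement.

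\begin{theorem}\label{thm:DAGs}
Let $1/n\le p<1$, let $G\sim D(n,p)$, and set $k=\big\lfloor \frac{1-p}{1600\,p}\big\rfloor$. Then
\[
\Pr\big(|\MEC(G)|>2^{k}\big)\ge 1-2\,(3/4)^k .
\]
In particular, for $1/n\le p=o(1)$, we have $|\MEC(G)|\ge 2^{\Omega(1/p)}$ with probability $1-2^{-\Omega(1/p)}$, and
\[
\E[|\MEC(G)|]\ge 2^{\Omega(1/p)}.
\]
\end{theorem}

We have not optimized the constants. For ADMGs and DCGs, Theorem~2 of \citet{JES} bounds the expected class size from below by $2^{\Omega(n^2)}$ and $2^{\Omega(n)}$, respectively. Both bounds follow from our second result.

\begin{theorem}\label{thm:other}
Choose an ADMG $G$ and a DCG $H$ on $[n]$ uniformly at random. Then
\begin{enumerate}[label=(\alph*)]
\item $\E[|\MEC(G)|]\ge 2^{(n-1)(n-4)}/n! = 2^{n^2-O(n\log n)}$;\label{item:admg}
\item a single Markov equivalence class contains a $1-o(1)$ fraction of all DCGs, and hence $\E[|\MEC(H)|]=(1-o(1))\,2^{n(n-1)}$.\label{item:dcg}
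\end{enumerate}
\end{theorem}

Section~\ref{sec:prelim} fixes notation and recalls the Verma--Pearl criterion, the only result that we use without proof. Section~\ref{sec:DAGs} contains the complete proof of Theorem~\ref{thm:DAGs}. The two parts of Theorem~\ref{thm:other} are proved in Sections~\ref{sec:ADMGs} and~\ref{sec:DCGs}, and Section~\ref{sec:discussion} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphical Models}

All graphs have vertex set $[n]$ and no loops. A \emph{DCG} is any directed graph, with both $u\to v$ and $v\to u$ allowed, and a \emph{DAG} is one without directed cycles. An \emph{ADMG} is a DAG together with an arbitrary set of bidirected edges $u\leftrightarrow v$. The edge $u\to v$ has \emph{tail} $u$ and \emph{head} $v$. We write $\Pa(v)=\{u:u\to v\}$ for the set of \emph{parents} of $v$. A vertex with no parents is a \emph{source}, and $s(G)$ denotes the number of sources of $G$. The \emph{descendants} of $v$ are the vertices reachable from $v$ along directed edges. Every DAG has a \emph{topological order}, in which each vertex comes after its parents. Moving all sources to the front of such an order gives another topological order.

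Throughout, we set $\lambda=p/(1-p)$ and write $\Pr(G)$ for the probability of a given DAG $G$ under $D(n,p)$. For a DAG with $j$ edges, this is proportional to $p^j(1-p)^{n(n-1)-j}$, and thus to $\lambda^j$. Hence, whenever adding a set $F$ of new edges to $G$ produces a DAG $G+F$, we have
\begin{equation}\label{eq:ratio}
\Pr(G+F)=\lambda^{|F|}\Pr(G).
\end{equation}

\subsection{Markov Equivalence}

A \emph{path} is a sequence of vertices with a specified edge, of any type and direction, between each two consecutive ones. An interior vertex is a \emph{collider} if both of its edges on the path have an arrowhead at it. A path from $a$ to $b$ is \emph{active} given $Z\subseteq[n]\setminus\{a,b\}$ if its non-colliders lie outside $Z$ and each of its colliders lies in $Z$ or has a descendant there. Distinct vertices $a,b$ are \emph{d-separated} given $Z$ if no such path exists. Two graphs are \emph{Markov-equivalent} if they have the same d-separations, and $\MEC(G)$ consists of the graphs in the model class of $G$ that are equivalent to $G$.

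The \emph{skeleton} of a DAG is its underlying undirected graph, and a \emph{v-structure} is a triple $a\to c\leftarrow b$ with $a,b$ distinct and non-adjacent.

\begin{lemma}[\citealp{VP}]\label{lem:VP}
Two DAGs on the same vertex set are Markov-equivalent if and only if they have the same skeleton and the same v-structures.
\end{lemma}

\section{Sparse Random DAGs}\label{sec:DAGs}

Call an edge $u\to v$ of a DAG $G$ \emph{private} if $u$ is a source and $\Pa(v)=\{u\}$. Let $r(G)$ be the number of sources that are the tail of at least one private edge. The idea of reversing disjoint edges of this kind is due to \citet{JES}, who call them reversible layer-2-edges. They are a special case of the covered edges of \citet{Chickering}. We include the short argument.

\begin{obs}\label{obs:reverse}
Every DAG $G$ satisfies $|\MEC(G)|\ge 2^{r(G)}$.
\end{obs}

\begin{proof}
Choose one private edge at each of the $r(G)$ sources that have one. These edges are vertex-disjoint, since each head has exactly one parent and each tail has none. Reverse any subset of them. Every reversed edge now starts at a source and so lies on no cycle, which means that the result is a DAG. The skeleton is unchanged. So are the v-structures, because the parent sets that change have size at most one both before and after. By Lemma~\ref{lem:VP}, all $2^{r(G)}$ resulting DAGs belong to $\MEC(G)$.
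\end{proof}

Theorem~\ref{thm:DAGs} is therefore a consequence of the following bound.

\begin{prop}\label{prop:DAGs}
Let $1/n\le p<1$, $G\sim D(n,p)$, and $k=\lfloor 1/(1600\lambda)\rfloor$. Then $\Pr(r(G)\le k)\le 2\,(3/4)^k$.
\end{prop}

We split the event $r(G)\le k$ according to whether $G$ has few or many sources. In the next two lemmas, $G\sim D(n,p)$, and $m$ and $k$ are positive integers.

\begin{lemma}\label{lem:few}
If $2m\le n$ and $16\lambda m\le 1$, then $\Pr(s(G)\le m)\le (e/4)^m$.
\end{lemma}

\begin{lemma}\label{lem:many}
If $m>3k$, then
\[
\Pr\big(s(G)\ge m \text{ and } r(G)\le k\big)\le\left(\frac{2k}{\lambda\,(m-3k)^2}\right)^{k}.
\]
\end{lemma}

Both proofs modify the graph and count the ways of undoing the modification, as in the switching method (see \citealp{HM}). The first modification is related to the merging of initial layers in \citet{JES}. The difference is that we cut at a fixed number of vertices and count the deleted edges directly, so the layer sizes never enter. The second modification takes the place of all their remaining estimates. In particular, we need no upper bound on $s(G)$, since additional sources only give more ways of adding a matching.

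\begin{proof}[Proof of Lemma~\ref{lem:few}]
Consider a DAG $G$ with at most $m$ sources. Let $A$ consist of the first $2m$ vertices in a topological order that lists the sources first, and let $F$ be the set of edges with head in $A$. These edges also have their tails in $A$. Moreover, $|F|\ge m$, because at least $m$ vertices of $A$ have a parent. Deleting $F$ gives a DAG $H$ whose set of sources is exactly $A$: the vertices in $A$ lose all their parents, while every other vertex has a parent and keeps it.

Thus every DAG with at most $m$ sources has the form $H+F$, where $H$ is a DAG with exactly $2m$ sources and $F$ is a set of at least $m$ edges between these sources. Given $H$, there are at most $4m^2$ edges from which to choose $F$. By \eqref{eq:ratio} and $\sum_H\Pr(H)\le1$,
\[
\Pr(s(G)\le m)\le\sum_{j\ge m}\binom{4m^2}{j}\lambda^j
\le 4^{-m}(1+4\lambda)^{4m^2}\le 4^{-m}e^{16\lambda m^2}\le (e/4)^m ,
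\]
where the second step uses $\lambda^j\le4^{-m}(4\lambda)^j$ for $j\ge m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Let $\cB$ be the set of DAGs with $s(G)\ge m$ and $r(G)\le k$. Each $G\in\cB$ has at least $m-k$ sources without a private edge. Choose a sequence $(u_1,v_1,\dots,u_k,v_k)$ of distinct such sources, which can be done in at least $(m-3k)^{2k}$ ways, and add the $k$ edges $u_i\to v_i$. The resulting graph $H$ is a DAG, since every new edge starts at a source of $H$.

We now count how often a given $H$ arises. The only parent sets that changed are those of the $v_i$, from $\emptyset$ to $\{u_i\}$. So the new edges are private in $H$, and every other private edge of $H$ was already private in $G$. It follows that $r(H)\le 2k$, and that $u_i\to v_i$ is the only private edge of $H$ with tail $u_i$. Given $H$, there are therefore at most $(2k)^k$ possibilities for $(u_1,\dots,u_k)$, and each of them determines $(v_1,\dots,v_k)$ and $G$.

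By \eqref{eq:ratio}, we have $\lambda^k\Pr(G)=\Pr(H)$. Summing over all $G\in\cB$ and all sequences gives
\[
(m-3k)^{2k}\,\lambda^k\,\Pr(\cB)\le(2k)^k\sum_H\Pr(H)\le(2k)^k. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:DAGs}]
The claim is trivial for $k=0$. Otherwise, $1/3200\le\lambda k\le1/1600$. Set $m=100k$, so that $16\lambda m\le1$ and $2m\le1/(8\lambda)\le1/p\le n$. Lemmas~\ref{lem:few} and~\ref{lem:many} give
\[
\Pr(r(G)\le k)\le\Big(\frac e4\Big)^{100k}+\Big(\frac{2}{97^2\,\lambda k}\Big)^{k}
\le\Big(\frac e4\Big)^{100k}+\Big(\frac{6400}{9409}\Big)^{k}\le2\,\Big(\frac34\Big)^k. \qedhere
\]
\end{proof}

Together with Observation~\ref{obs:reverse}, this proves the first assertion of Theorem~\ref{thm:DAGs}. The remaining assertions follow because $k=\Theta(1/p)$ tends to infinity when $p=o(1)$.

\section{Acyclic Directed Mixed Graphs}\label{sec:ADMGs}

All ADMGs without any d-separation are Markov-equivalent, so it is enough to exhibit many of them. We use a path on which every step carries both a directed and a bidirected edge. This is an inducing path in the sense of \citet{VP}, and it extends the three-vertex configuration used by \citet{JES}.

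\begin{proof}[Proof of Theorem~\ref{thm:other}, part~\ref{item:admg}]
Let $\cC$ be the set of ADMGs that have $1,\dots,n$ as a topological order and contain both $i\to i+1$ and $i\leftrightarrow i+1$ for all $i<n$. Each of the other $\binom{n-1}{2}$ pairs of vertices can be in four states, so $|\cC|=2^{(n-1)(n-2)}$. Given $a<b$ and $Z\subseteq[n]\setminus\{a,b\}$, consider the path $a,a+1,\dots,b$ that uses $i\leftrightarrow i+1$ when $i\in Z$ and $i\to i+1$ otherwise. An interior vertex is a collider exactly when it lies in $Z$, so the path is active. Hence no graph in $\cC$ has a d-separation, and $\cC$ lies within one equivalence class. Choosing a topological order first shows that there are at most $n!\,4^{\binom n2}$ ADMGs in total. Therefore,
\[
\E[|\MEC(G)|]\ge\Pr(G\in\cC)\cdot|\cC|\ge\frac{|\cC|^2}{n!\,2^{n(n-1)}}=\frac{2^{(n-1)(n-4)}}{n!}. \qedhere
\]
\end{proof}

\section{Directed Cyclic Graphs}\label{sec:DCGs}

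\citet{Richardson} observed that two vertices of a DCG cannot be d-separated if one of them is a descendant of a common child. In almost every DCG, this happens for all pairs at once.

\begin{proof}[Proof of Theorem~\ref{thm:other}, part~\ref{item:dcg}]
Let $\cC$ be the set of DCGs in which every ordered pair of distinct vertices $a,b$ is joined by a path $a\to c\to b$ and by a path $a\to d\leftarrow b$. The edges of $H$ appear independently with probability $1/2$, so a union bound gives
\[
\Pr(H\notin\cC)\le2n^2(3/4)^{n-2}=o(1).
\]
In a graph from $\cC$, every vertex is a descendant of every other vertex. Hence $a\to d\leftarrow b$ is active given any nonempty $Z\subseteq[n]\setminus\{a,b\}$, while $a\to c\to b$ is active given $Z=\emptyset$. Thus no graph in $\cC$ has a d-separation, and one equivalence class contains a $1-o(1)$ fraction of the $2^{n(n-1)}$ DCGs. The statement about the expectation follows.
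\end{proof}

\section{Discussion}\label{sec:discussion}

The exponent in Theorem~\ref{thm:DAGs} has the correct order when $p=C/n$ for a constant $C\ge1$. Indeed, deleting an edge preserves acyclicity, so \eqref{eq:ratio} shows that each edge is present with probability at most $\lambda$. Since equivalent DAGs share their skeleton, we get $\E[\log_2|\MEC(G)|]\le\lambda n^2=O(1/p)$. We leave open whether $\log|\MEC(G)|$ is typically of order $1/p$ throughout the range $1/n\le p=o(1)$.

For ADMGs and DCGs, the longer arguments of \citet{JES} give information beyond their Theorem~2 that we have not reproved. They provide local operations that preserve Markov equivalence, and they remark that their ADMG bound also holds with high probability. Our proofs show that under the uniform distribution, the graphs without any independence constraint already force a huge expected class size. It would therefore be interesting to study sparse random ADMGs and DCGs, where such constraints are present.

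\end{document}
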